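# CLOSED-LOOP COMPRESSION MATCHES THE RANK ORACLE WITH LOGARITHMICALLY MORE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a single quadratic decision, one singular value decomposition gives the best $r$-dimensional representation. Under feedback this argument fails: compression changes the states visited, and a truncated response need not be causal. We show that the closed-loop rank oracle can nevertheless be matched by spectral computations. For every linear plant with $d$ states, we construct a controller that transmits at most $4r\lceil\log_2(d/r)\rceil$ coordinates per step and costs no more than the best linear controller transmitting $r$. The plant may be unstable or time-varying, the competitor may have unlimited memory, and the overhead does not depend on the horizon. A second construction gives the corresponding guarantee for worst-case gain. Some overhead is necessary: approximating either oracle within an exponential factor is NP-hard, even with a small constant fraction of additional messages. With learned dynamics and actuation, we obtain an observable certificate and an oracle inequality with leading constant one. Whether the logarithm can be replaced by a constant remains open.

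## 1 INTRODUCTION

A representation used for control is judged by the cost of the actions it supports. For one open-loop plan, minimizing that cost is weighted low-rank approximation (Cheng et al., 2021). Anonymous (2026) certifies the resulting compressor when the action response is learned, and explains why the argument stops at feedback: the state covariance depends on the compressor, and the error terms cease to be orthogonal. We take up the question left there: *can one compute a small representation that controls as well, in closed loop, as the best representation of rank $r$?*

Suppose that $d$ independent coordinates appear at time one and affect the cost only at time $d$. Sending one coordinate per step loses nothing. Truncating the current optimal gain sends nothing until the last step, and then needs all $d$ coordinates. A closed-loop encoder must therefore choose when to transmit each direction. In a general plant, the directions needed at different deadlines also overlap, with very different tolerances.

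The closest formulation is due to Aspeel et al. (2023; 2024), who reduce minimum-message control to rank minimization over block triangular matrices. They observe that singular value truncation destroys causality, and use nuclear-norm heuristics and a greedy factorization without an approximation ratio. To our knowledge, no nontrivial ratio was previously known for general plants.

We prove three results:

- Logarithmically more width matches the closed-loop oracle, for both expected cost and worst-case gain (Theorem 2).
- Without additional messages, efficient approximation is impossible unless P = NP (Theorem 5).
- The oracle comparison survives estimation of the plant (Theorem 6).

The constructions use classical tools from hierarchical matrices and norm-preserving completion, credited in Appendix B.

## 2 FEEDBACK LOSS, REPRESENTATION WIDTH, AND CAUSAL RANK

For $t=1,\dots,N$, let

$$x_t=A_{t-1}x_{t-1}+B_{t-1}u_{t-1}+F_tw_t,\qquad z_t=C_tx_t+D_tu_t, \tag{1}$$

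where $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$, and $x_0=0$, $u_0=0$. The matrices $D_t$ and $F_t$ are injective, and $w_t$ may have dimension zero. We assume no stability or conditioning.

A *controller* $\pi$ sends messages $\mu_t\in\mathbb R^{k_t}$, linear in $x_{\le t}$, and chooses $u_t$ linearly from $\mu_{\le t}$. Its *width* is $\max_t k_t$ and its *message count* is $\sum_tk_t$. Width $r$ includes every rank-$r$ gain, every schedule of $r$ linear sensors followed by a Kalman filter, and every linear recurrent encoder with an $r$-dimensional output.

Write the closed loop as $z=\Phi_\pi w$ and put

$$J(\pi)=\|\Phi_\pi\|_{\rm F}^2,\qquad G(\pi)=\|\Phi_\pi\|_{\rm op}. \tag{2}$$

These are the expected cost under standard Gaussian noise and the worst-case $\ell_2$ gain. Their infima over width at most $r$ are the *rank oracles* $J_r^*$ and $G_r^*$. Let $J_*$ be the unconstrained optimum. Set $\mathcal R(\pi)=J(\pi)-J_*$ and $\mathcal R_r^*=J_r^*-J_*$.

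A *code* has messages $\mu_t$ linear in $w_{\le t}$ and outputs $(Qw)_t$ linear in $\mu_{\le t}$. Completing squares turns control into coding.

**Proposition 1 (Reduction to causal approximation).** *Let $H_t,K_t$ be the Riccati Hessians and gains, put $L_t=H_t^{1/2}K_t$, and define the block lower triangular matrix $T$ by*

$$(Tw)_t=L_t\xi_t,\qquad \xi_t=A_{t-1}\xi_{t-1}+F_tw_t,\qquad \xi_0=0. \tag{3}$$

*Every controller yields a code, and every code a controller, with the same $(k_t)$ and $\mathcal R(\pi)=\|T-Q\|_{\rm F}^2$.*

*Given $\gamma>0$, a Riccati recursion either shows that no controller has gain below $\gamma$, or produces a matrix $T^\gamma$ of the form (3) with modified coefficients. In the latter case, controllers and codes correspond in the same way, with $G(\pi)\le\gamma$ if and only if $\|T^\gamma-Q\|_{\rm op}\le\gamma$.*

The reduction is standard; Appendix A.1 gives the details. It removes the dependence on the visited states, because the decoder knows the effect of its own actions. What remains is causality.

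**A restriction on every competitor.** Let $Q_{(a,b]}$ be the principal block of a code on the times $a<t\le b$. If $w$ is supported there, all messages through time $a$ vanish. The outputs in that window then depend only on the messages in it. Hence

$$\operatorname{rank}Q_{(a,b]}\le\sum_{a<t\le b}k_t. \tag{4}$$

Our constructions use no other property of the competitor.

## 3 COMPRESS EACH TIME SCALE BEFORE ITS DEADLINE

Call a construction *efficient* if it uses polynomially many arithmetic operations and symmetric eigendecompositions of polynomial size.

**Theorem 2 (Closed-loop rank oracle).** *For every plant (1) and every $1\le r<d$, put*

$$k=4r\lceil\log_2(d/r)\rceil. \tag{5}$$

*(a) An efficient construction returns a controller $\pi$ of width at most $k$ and an explicit sum $\mathcal S_r$ of discarded squared singular values such that*

$$\mathcal R(\pi)\le\mathcal S_r\le\mathcal R_r^*. \tag{6}$$

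*The controller can be taken to have a memoryless encoder $\mu_t=E_tx_t$, a Kalman decoder $\widehat x_t$, and action $u_t=-K_t\widehat x_t$.*

*(b) Given $\gamma>0$, an efficient construction either returns a controller of width at most $k$ with $G(\pi)\le\gamma$, or certifies $G_r^*\ge\gamma$. In particular, it returns such a controller for every $\gamma>G_r^*$.*

Both proofs use one schedule. Before each dyadic interval of length $\ell$, the encoder spends $\ell$ steps sending $4r\ell$ numbers about the earlier noise. Each time scale therefore costs width $4r$. Once $4r\ell\ge d$, the whole state fits into one batch, so longer scales are unnecessary. This removes all dependence on the horizon and on stability.

For expected cost, the batches are singular coordinates of disjoint blocks of $T$. By (4), the competitor has low rank on all these blocks simultaneously.

For worst-case gain, treating blocks separately would add the errors of different scales. We instead track how many directions could still violate the gain bound at a future deadline. Each batch reduces this number to what the later noise alone forces. At the deadline it reaches zero, and a norm-preserving completion supplies the decoder. Appendices A.2–A.4 give the proofs.

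**Corollary 3 (Total message budget).** *Both oracle comparisons in Theorem 2 hold with "width $r$" replaced by "message count $\kappa$" and "width $k$" replaced by "message count $(1+\lceil\log_2N\rceil)\kappa$."*

For positive definite action weights, this gives a logarithmic approximation to the minimum-transmission problem of Aspeel et al. (2024). It applies at every gain level above the unconstrained optimum and does not relax that level.

**Corollary 4 (Infinite horizon and fresh objectives).** *Let $k$ be as in (5).*

*(a) Suppose the plant is time-invariant and its algebraic Riccati equation has a stabilizing solution. There is an efficiently constructed width-$k$ controller, of period at most $d/r$ after start-up, that keeps the state bounded in mean square. Its long-run average cost is at most that of every width-$r$ controller that keeps the state bounded in mean square.*

*(b) Suppose the cost matrices are drawn from a known distribution and revealed only to the decoder, and the matrices $\mathbb E[L_t^\top L_t]$ are finite and supplied. One efficiently constructed sensor schedule $(E_t)$ of width $k$ has task-averaged excess cost at most that of every sensor schedule of width $r$.*

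## 4 WHAT EFFICIENT COMPRESSION CANNOT ACHIEVE

At horizon one, the rank oracle is attained by spectral truncation with no extra width. No efficient formula extends this to general horizons unless P = NP.

**Theorem 5 (Additional messages are necessary).** *There is an absolute constant $c>0$ with the following property. Fix a positive integer $j_0$ and put $\Gamma=2^{N^{j_0}}$. For time-varying plants with integer entries and $m=2$, it is NP-hard to distinguish these cases:*

- *Some controller of width one has $G\le1$ and $J\le N$.*
- *Every controller with message count at most $(1+c)N$ has $G>\Gamma$ and $J>\Gamma^2$.*

Hardness of choosing sensors from a finite list is known (Ye et al., 2018). Here every linear measurement is available, so the combinatorial structure must come from causality.

The reduction is from vertex cover. Each edge forces the encoder to report a noisy sum of its endpoints, then asks for one endpoint at the same precision. Knowing either endpoint in advance suffices. The required precision grows at every step, which prevents earlier noisy reports from replacing a cover. Appendix A.6 proves this for arbitrary linear messages.

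## 5 LEARNED DYNAMICS AND ACTUATION

Assume now that $F_t=I$ and that the known cost satisfies $\|C_tx+D_tu\|^2\ge\|x\|^2+\|u\|^2$. Suppose calibration gives

$$\max_t\big\|[\widehat A_t-A_t,\ \widehat B_t-B_t]\big\|_{\rm op}\le\epsilon. \tag{7}$$

Hats denote quantities computed in the fitted plant. Unhatted costs refer to deployment on the true plant.

**Theorem 6 (Plug-in certificate and oracle inequality).** *Let $\widehat\pi$ be the output of Theorem 2(a) for the fitted plant. On the event (7):*

*(a) If $\epsilon\widehat G(\widehat\pi)\le1/2$, then*

$$\sqrt{\mathcal R(\widehat\pi)}\le\sqrt{\widehat{\mathcal S}_r}+5\epsilon\,\widehat G(\widehat\pi)\sqrt{\widehat J(\widehat\pi)}. \tag{8}$$

*(b) If $\epsilon^2J_r^*\le1/16$, then*

$$\sqrt{\mathcal R(\widehat\pi)}\le\sqrt{\mathcal R_r^*}+14\,\epsilon J_r^*. \tag{9}$$

*(c) If $\gamma>G_r^*$ and $2\epsilon\gamma<1$, then Theorem 2(b), run on the fitted plant at level $\gamma/(1-\epsilon\gamma)$, returns a controller with true gain at most $\gamma/(1-2\epsilon\gamma)$.*

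The condition in (a) and the right side of (8) are observable. The only plant-dependent constant in (9) is the oracle's own cost. In particular, no power of an unstable transition matrix appears, and no comparison of state covariances is assumed.

For a time-invariant plant, suppose the estimation errors are independent $N(0,\sigma^2/n)$ entries, as under an orthogonal reset design. The standard Gaussian norm bound gives (7) with probability at least $1-\delta$ for

$$\epsilon=\frac{\sigma}{\sqrt n}\Big(\sqrt d+\sqrt{d+m}+\sqrt{2\log(1/\delta)}\Big).$$

For a fixed plant, horizon and confidence level, (9) then gives $\mathcal R(\widehat\pi)\le(1+\eta)\mathcal R_r^*+O(1/(\eta n))$ for every $\eta\in(0,1]$ and all sufficiently large $n$.

## 6 INTERPRETATION AND LIMITATIONS

**What width measures.** Width counts the real coordinates passed from encoder to decoder at each step. It does not count bits or decoder memory, and the Kalman decoder retains a $d$-dimensional estimate. Sending the state or the optimal action is lossless, so for a single task Theorem 2 is informative when $k<\min(d,m)$.

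**What remains open.** The necessary overhead lies between $1+c$ and a logarithm, and we do not close that gap. The hardness proof uses time-varying plants. Our encoder varies with time even when the plant does not. Competitors are linear, the encoder observes the state, and finite-precision error is not analyzed. Theorem 6 uses a full-matrix confidence ball, so it lacks the adaptation to irrelevant outputs obtained in open loop by Anonymous (2026). The constant $J_r^*$ in (9) grows with the horizon. We report no experiments.

**Conclusion.** The closed-loop rank oracle is hard to approximate at its own width. With logarithmically more coordinates, its performance can be matched for every linear plant.

## A PROOFS AND EXPLICIT CONSTRUCTIONS

Times outside $\{1,\dots,N\}$ carry no noise or output. Vector norms are Euclidean.

### A.1 Proof of the reduction

Fix $\gamma\in(0,\infty]$ and set $\bar P_{N+1}=0$. Working backward, define

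$$
\begin{aligned}
H_t&=D_t^\top D_t+B_t^\top\bar P_{t+1}B_t,\\
K_t&=H_t^{-1}(D_t^\top C_t+B_t^\top\bar P_{t+1}A_t),\\
P_t&=C_t^\top C_t+A_t^\top\bar P_{t+1}A_t-K_t^\top H_tK_t,\\
S_t&=I-\gamma^{-2}F_t^\top P_tF_t,\\
\bar P_t&=P_t+\gamma^{-2}P_tF_tS_t^{-1}F_t^\top P_t.
\end{aligned}
$$

Stop if some $S_t$ is not positive definite. Until then, $H_t\succ0$ and $\bar P_t\succeq P_t\succeq0$. Put $v_t=A_{t-1}x_{t-1}+B_{t-1}u_{t-1}$ and $e_t=H_t^{1/2}(u_t+K_tx_t)$. Expansion gives

$$\|z_t\|^2+v_{t+1}^\top\bar P_{t+1}v_{t+1}=x_t^\top P_tx_t+\|e_t\|^2. \tag{10}$$

**Expected cost.** Take $\gamma=\infty$. Since $w_t$ is independent of $v_t$, summing (10) gives

$$J(\pi)=\sum_t\operatorname{tr}(F_t^\top P_tF_t)+\mathbb E\|e\|^2.$$

The controller $u_t=-K_tx_t$ has $e=0$, so $\mathcal R(\pi)=\mathbb E\|e\|^2$.

Write $x_t=\xi_t+\zeta_t$, where $\zeta_t$ is the response to $u_{<t}$. Then

$$e_t=(Tw)_t-\widehat y_t,\qquad \widehat y_t=-H_t^{1/2}(u_t+K_t\zeta_t).$$

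For any controller, $\mu_t$ is linear in $w_{\le t}$ and $\widehat y_t$ is linear in $\mu_{\le t}$. Thus $\widehat y=Qw$ is a code.

Conversely, given a code, let the decoder use $u_t=-H_t^{-1/2}(Qw)_t-K_t\zeta_t$. The encoder reproduces past actions from its own messages and recovers $w_t=F_t^+(x_t-v_t)$. It can therefore form the code's messages. In both directions $e=(T-Q)w$.

**Worst-case gain.** For finite $\gamma$, put $\widetilde w_t=S_t^{1/2}(w_t-\gamma^{-2}S_t^{-1}F_t^\top P_tv_t)$. Then

$$x_t^\top P_tx_t-\gamma^2\|w_t\|^2=v_t^\top\bar P_tv_t-\gamma^2\|\widetilde w_t\|^2. \tag{11}$$

Suppose some controller has gain below $\gamma$, and $S_s\succ0$ for $s>t$. Take $w_{<t}=0$ and any $w_t\ne0$, and choose the later noise so that $\widetilde w_{>t}=0$. Summing (10) and (11) gives

$$0>\|z\|^2-\gamma^2\|w\|^2=\|e_{\ge t}\|^2-\gamma^2w_t^\top S_tw_t.$$

Hence $S_t\succ0$. The recursion can therefore stop only if no controller has gain below $\gamma$.

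If it finishes, summation gives $\|z\|^2-\gamma^2\|w\|^2=\|e\|^2-\gamma^2\|\widetilde w\|^2$. For every controller, $w\mapsto\widetilde w$ is block triangular and invertible. So $G(\pi)\le\gamma$ exactly when the map $\widetilde w\mapsto e$ has norm at most $\gamma$. Finally,

$$x_t=(I+\gamma^{-2}F_tS_t^{-1}F_t^\top P_t)v_t+F_tS_t^{-1/2}\widetilde w_t$$

is again a system of the form (1). The controller–code correspondence for this system defines $T^\gamma$. □

### A.2 The transmission schedule

If $d\le2r$, send the state and use $u_t=-K_tx_t$. This gives $e=0$ and proves Theorem 2 with $\mathcal S_r=0$. Otherwise put $h=\lceil\log_2(d/r)\rceil-2\ge0$, so that $d\le4r2^h$.

Partition time into *root* intervals of length $2^h$ and bisect repeatedly down to singletons. For a node $I=(b-\ell,b]$, define

$$b(I)=b,\qquad a(I)=b-2\ell,\qquad W(I)=(a(I),b(I)].$$

Give each singleton $\{t\}$ one *terminal* child $t^\circ$, with time set $\{t\}$ and $a(t^\circ)=b(t^\circ)=t$. Write $I^+$ for the parent of $I$. In all cases,

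$$a(I^+)\le a(I)\le b(I)\le b(I^+).$$

Each node sends a *batch* of linear functions of $w_{\le a(I)}$. A root sends the state $\xi_{a(I)}$. Every other node sends at most $r_I=r|W(I^+)|$ numbers.

| Node | Batch size | Sent during | Width used |
|---|---|---|---|
| Root | $d$ | the $2^h$ steps before $I$ | $4r$ |
| Length $\ell<2^h$ | $4r\ell$ | the $\ell$ steps before $I$ | $4r$ |
| Terminal $t^\circ$ | $2r$ | step $t$ | $2r$ |

A batch is empty if $a(I)\le0$, and it is omitted if $I$ begins after $N$. Each batch is available when its transmission starts and has arrived by the first time in $I$. Transmission intervals at one level are disjoint. The total width is at most $4r(h+1)+2r\le k$.

### A.3 Expected cost: proof of Theorem 2(a)

For each non-root node, let the *tile* $T_I$ be the block of $T$ with rows in $I$ and columns in $(a(I^+),a(I)]$. Along the path from a root $I_0$ to $t^\circ$, these column intervals partition $(a(I_0),t]$. The tiles are therefore disjoint. The remaining columns of row $t$, those up to $a(I_0)$, act only through $\xi_{a(I_0)}$, so the root batch determines their contribution exactly.

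Node $I$ sends the coordinates of its noise segment along the top $r_I$ right singular vectors of $T_I$. The decoder applies the truncated tile. Adding all contributions gives a code with squared Frobenius error

$$\mathcal S_r=\sum_{I\text{ non-root}}\ \sum_{j>r_I}\sigma_j(T_I)^2. \tag{12}$$

Let $Q$ be any width-$r$ code. Its block $Q_I$ lies inside the principal block on $W(I^+)$, so $\operatorname{rank}Q_I\le r_I$ by (4). Disjointness and the Eckart–Young theorem give

$$\|T-Q\|_{\rm F}^2\ge\sum_I\|T_I-Q_I\|_{\rm F}^2\ge\mathcal S_r.$$

Proposition 1 now proves (6).

**Removing the encoder's memory.** For the constructed code under Gaussian noise, let

$$\Sigma_t=\operatorname{Cov}(\xi_t\mid\mu_{\le t}),\qquad \Sigma_t^-=\operatorname{Cov}(\xi_t\mid\mu_{<t})=A_{t-1}\Sigma_{t-1}A_{t-1}^\top+F_tF_t^\top.$$

Conditioning on $k$ numbers changes a covariance by rank at most $k$. Thus

$$\Sigma_t=(\Sigma_t^-)^{1/2}(I-Y_t)(\Sigma_t^-)^{1/2},$$

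where $0\preceq Y_t\preceq I$, $\operatorname{rank}Y_t\le k$, and $\operatorname{range}Y_t\subseteq\operatorname{range}\Sigma_t^-$. Let the columns of $U_t$ be an orthonormal basis of $\operatorname{range}Y_t$, and set $E_t=U_t^\top((\Sigma_t^-)^{1/2})^+$. Conditioning the prior $\Sigma_t^-$ on $E_t\xi_t$ leaves covariance

$$(\Sigma_t^-)^{1/2}(I-U_tU_t^\top)(\Sigma_t^-)^{1/2}\preceq\Sigma_t.$$

Conditional covariance is monotone in the prior $\Sigma$, since its quadratic form at $v$ is $\min_y(v-E_t^\top y)^\top\Sigma(v-E_t^\top y)$. By induction, the Kalman covariances for the sensors $(E_t)$ satisfy $\Sigma_t'\preceq\Sigma_t$.

The decoder knows $\zeta_t$, so observing $E_tx_t$ is equivalent to observing $E_t\xi_t$. The controller $u_t=-K_t\widehat x_t$ therefore has excess

$$\sum_t\operatorname{tr}(L_t\Sigma_t'L_t^\top)\le\sum_t\operatorname{tr}(L_t\Sigma_tL_t^\top)\le\mathcal S_r.$$

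The last step holds because conditional expectation minimizes squared error. □

### A.4 Worst-case gain: proof of Theorem 2(b)

For a quadratic form $f$, let $\operatorname{ind}(f\mid\mathcal N)$ be the largest dimension of a subspace of $\mathcal N$ on which $f$ is positive definite.

**Lemma 7 (Removing positive directions).** *Let $\mathcal Z\subseteq\mathcal N$ be finite-dimensional subspaces. There is a subspace $\mathcal N'$ with $\mathcal Z\subseteq\mathcal N'\subseteq\mathcal N$ such that*

$$\operatorname{ind}(f\mid\mathcal N')=\operatorname{ind}(f\mid\mathcal Z),\qquad \dim\mathcal N-\dim\mathcal N'=\operatorname{ind}(f\mid\mathcal N)-\operatorname{ind}(f\mid\mathcal Z).$$

*Proof.* Take a positive definite subspace $\mathcal P\subseteq\mathcal Z$ of maximum dimension. Let $\mathcal V$ be its $f$-orthogonal complement in $\mathcal N$. Then $\mathcal N=\mathcal P\oplus\mathcal V$ and $\mathcal Z=\mathcal P\oplus(\mathcal Z\cap\mathcal V)$. By maximality, $f\le0$ on $\mathcal Z\cap\mathcal V$.

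Choose coordinates $(\alpha,\beta,\theta)$ on $\mathcal V$ with $f=\|\alpha\|^2-\|\beta\|^2$. The dimension of $\alpha$ is $\operatorname{ind}(f\mid\mathcal N)-\dim\mathcal P$. On $\mathcal Z\cap\mathcal V$ we have $\|\alpha\|\le\|\beta\|$. Hence $\alpha=Y\beta$ there, for a well-defined linear contraction $Y$ on the subspace of values taken by $\beta$. Extend $Y$ by zero on the orthogonal complement of that subspace.

The subspace $\{\alpha=Y\beta\}$ of $\mathcal V$ is nonpositive, contains $\mathcal Z\cap\mathcal V$, and has codimension $\dim\alpha$. Let $\mathcal N'$ be its sum with $\mathcal P$. □

**Lemma 8 (Causal decoding).** *Fix an encoder, and let $\mathcal K_t$ be the set of noise vectors whose messages through time $t$ vanish. Suppose $\|(Tw)_{\le t}\|\le\gamma\|w\|$ for every $t$ and every $w\in\mathcal K_t$. Then some decoder achieves $\|T-Q\|_{\rm op}\le\gamma$.*

*Proof.* This is a finite form of Arveson's (1975) distance formula. We use Parrott's (1978) theorem: if the first block row and the second block column of

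$$\begin{pmatrix}X_{11}&X_{12}\\ ?&X_{22}\end{pmatrix}$$

have norm at most $\gamma$, then some completion has norm at most $\gamma$. Davis et al. (1982) give an explicit formula.

Let $\mathcal K_0$ be the whole noise space. Decompose it orthogonally into $\mathcal U_s=\mathcal K_{s-1}\ominus\mathcal K_s$ for $1\le s\le N$ and $\mathcal U_{N+1}=\mathcal K_N$. We construct a matrix $X$ whose $(t,s)$ block agrees with that of $T$ whenever $s>t$.

Column $N+1$ is prescribed and has norm at most $\gamma$. Suppose the columns after $s$ have been completed with joint norm at most $\gamma$. The block with rows before $s$ and columns from $s$ onward is prescribed. Its norm is at most $\gamma$ by the hypothesis at time $s-1$. Parrott's theorem completes column $s$.

At the end, $\|X\|_{\rm op}\le\gamma$. Row block $t$ of $Q=T-X$ vanishes on $\mathcal K_t$, so it is a linear function of $\mu_{\le t}$. □

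**The spectral test.** Run the recursion of Appendix A.1. If it stops, $G_r^*\ge\gamma$. Otherwise write $T=T^\gamma$, denote its noise by $w$ and its state by $\xi$, and put

$$f_b(w)=\|(Tw)_{\le b}\|^2-\gamma^2\|w\|^2,\qquad \mathcal Z_a=\{w:w_{\le a}=0\}.$$

The forms $f_b$ increase with $b$. Define

$$\nu(I)=\operatorname{ind}(f_{b(I)}\mid\mathcal Z_{a(I)}).$$

This is the number of singular values of the principal block $T_{W(I)}$ exceeding $\gamma$. In particular, $\nu(t^\circ)=0$.

If a code has $\|T-Q\|_{\rm op}\le\gamma$, then (4) and the operator-norm Eckart–Young theorem give

$$\nu(I)\le\sum_{t\in W(I)}k_t. \tag{13}$$

So if $\nu(I)>r|W(I)|$ at some node, we have certified $G_r^*\ge\gamma$. Assume from now on that this never happens.

**The encoder.** We construct subspaces $\mathcal N_I$ with three properties:

1. $\mathcal Z_{a(I)}\subseteq\mathcal N_I$.
2. $\operatorname{ind}(f_{b(I)}\mid\mathcal N_I)\le\nu(I)$.
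3. $\mathcal N_I$ is the common kernel of some messages received by the first time in $I$.

Process the trees in time order, and each tree from its root downward.

Consider a root $I$, and write $a=a(I)$ and $b=b(I)$. If $a\le0$, take the whole space. Otherwise the terminal $a^\circ$ has already been processed, and we set

$$\mathcal N_I=\mathcal N_{a^\circ}\cap\{w:\xi_a=0\}.$$

Properties 1 and 3 hold. For property 2, split $w\in\mathcal N_I$ as $w'+w''$, supported up to time $a$ and after time $a$, respectively. Since $w''\in\mathcal Z_a\subseteq\mathcal N_{a^\circ}$, also $w'\in\mathcal N_{a^\circ}$, and so $f_a(w')\le0$. Since $\xi_a=0$, the outputs after $a$ depend only on $w''$. Therefore

$$f_b(w)=f_a(w')+f_b(w'')\le f_b(w'').$$

The map $w\mapsto w''$ thus sends any positive definite subspace of $\mathcal N_I$ injectively to a positive definite subspace of $\mathcal Z_a$. This proves property 2.

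For any other node, we have $\mathcal Z_{a(I)}\subseteq\mathcal Z_{a(I^+)}\subseteq\mathcal N_{I^+}$ and

$$\operatorname{ind}(f_{b(I)}\mid\mathcal N_{I^+})\le\operatorname{ind}(f_{b(I^+)}\mid\mathcal N_{I^+})\le\nu(I^+).$$

Apply Lemma 7 to $f_{b(I)}$ and this pair of subspaces. It gives $\mathcal N_I$ with properties 1 and 2, cut out of $\mathcal N_{I^+}$ by at most

$$\nu(I^+)-\nu(I)\le r_I \tag{14}$$

linear functionals. Extend them to the whole noise space. They vanish on $\mathcal Z_{a(I)}$, so they depend only on $w_{\le a(I)}$. Sending them as the batch of $I$ gives property 3.

At the terminal $t^\circ$, property 2 says that $f_t\le0$ on $\mathcal N_{t^\circ}$. Property 3 says that $\mathcal K_t\subseteq\mathcal N_{t^\circ}$. Lemma 8 supplies a decoder with error at most $\gamma$, and Proposition 1 supplies the controller. There are $O(N+d)$ nodes, and both lemmas are efficient constructions. □

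### A.5 Proofs of the corollaries

**Total message budget.** Put $h=\lceil\log_2N\rceil$ and use the single root $(0,2^h]$. For a nonterminal node $I=(b-\ell,b]$, redefine $a(I)=b-\ell$, so that $W(I)=I$. Send each batch all at once, at the first time in its node. The root sends nothing. The ordering of endpoints used above still holds.

For expected cost, the nonempty tiles are the diagonal blocks and, for each bisected interval, the block with rows in its right half and columns in its left half. By (4), a code with count $\kappa$ has tile ranks summing to at most $\kappa$ at each of these $h+1$ levels. Keep the $(h+1)\kappa$ largest singular values among all tiles. Eckart–Young, applied to the direct sum of the tiles, shows that the resulting error is no larger than that code's.

For worst-case gain, let $V_j$ be the sum of $\nu(I)$ over depth $j$, for $0\le j\le h$. By (13), $V_j>\kappa$ certifies that count $\kappa$ is infeasible. Otherwise, for $h\ge1$, summing the left side of (14) bounds our count by

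$$\sum_{j=0}^{h-1}(2V_j-V_{j+1})+V_h=2V_0+\sum_{j=1}^{h-1}V_j\le(h+1)\kappa.$$

For $h=0$ the count is $V_0\le\kappa$. This proves Corollary 3. □

**Infinite horizon.** Use the stationary Riccati matrices $P,H,K$. Summing (10) gives

$$\sum_{t\le N}\mathbb E\|z_t\|^2=N\operatorname{tr}(F^\top PF)+\sum_{t\le N}\mathbb E\|e_t\|^2-\mathbb E\,v_{N+1}^\top Pv_{N+1}.$$

The last term is bounded whenever the state is bounded in mean square.

The case $d\le2r$ is immediate. Otherwise, $T$ is block Toeplitz, so the tile code of Appendix A.3 has period $2^h\le d/r$ after start-up. Its error $e_t$ is a periodic linear function of the last $2^{h+1}$ noise vectors. Since

$$x_{t+1}=(A-BK)x_t+BH^{-1/2}e_t+Fw_{t+1}$$

and $A-BK$ is stable, the state is bounded in mean square. Roots may send $x_a$ in place of $\xi_a$, because the decoder knows their difference. This keeps the messages bounded in mean square as well.

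For every $N$ divisible by $2^h$, the tile comparison bounds our $\sum_{t\le N}\mathbb E\|e_t\|^2$ by that of any width-$r$ controller. Dividing by $N$ and passing to the limit proves Corollary 4(a).

**Fresh objectives.** For a fixed sensor schedule, the Kalman covariances $\Sigma_t$ do not depend on the cost. With the best decoder for each task, the average excess is $\sum_t\operatorname{tr}(\mathbb E[L_t^\top L_t]\Sigma_t)$. Apply Appendix A.3 with $L_t$ replaced by $(\mathbb E[L_t^\top L_t])^{1/2}$. This proves Corollary 4(b). □

### A.6 Vertex-cover reduction: proof of Theorem 5

We use the following result (Berman & Karpinski, 1999). For some $c_0>0$, given a graph of maximum degree three and an integer $\kappa$, it is NP-hard to distinguish $\tau\le\kappa$ from $\tau>(1+c_0)\kappa$. Here $\tau$ is the minimum size of a vertex cover.

Let the graph have $p$ vertices and $q\ge1$ edges. We may assume $q\le3\kappa$, since otherwise $\tau>\kappa$. Set

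$$N=\kappa+q\le4\kappa,\qquad c=c_0/4,\qquad \lambda=13\cdot2^p\Gamma^2.$$

**The plant.** A noise vector $g\in\mathbb R^p$ arrives at time one and stays in the state. A scalar noise $\omega_j$ arrives at time $\kappa+j$ and stays for that step. Take $B_t=0$ and $z_t=y_t+u_t$, with $y_t=0$ for $t\le\kappa$. If edge $j$ is $(i,i')$, put

$$y_{\kappa+j}=\Big(\lambda\big[\omega_j-\lambda^j(g_i+g_{i'})\big],\ \ \lambda^jg_i\Big). \tag{15}$$

The state dimension is $p+1$, and the entries have polynomial bit length. Write $y=Tw$ with $w=(g,\omega)$. Every controller has $u=-Qw$ for a code $Q$, so $\Phi_\pi=T-Q$.

**A small cover gives a good controller.** During the first $\kappa$ steps, send the coordinates of $g$ in the cover. At time $\kappa+j$, send $\omega_j-\lambda^j(g_i+g_{i'})$. This determines the first component of (15). If $i$ is in the cover, the second component is known exactly. Otherwise $g_{i'}$ is known, and the second component is recovered with error $\omega_j$. Hence $G\le1$ and $J\le q\le N$.

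**A good controller needs $q+\tau$ messages.** Suppose a controller has count less than $q+\tau$ and $\|T-Q\|_{\rm op}\le\Gamma$. The kernel $\mathcal K$ of all its messages has dimension at least $s=p-\tau+1$. On $\mathcal K$ we have $y=(T-Q)w$, and $T-Q$ is block lower triangular.

Fix $w\in\mathcal K$ and put $\rho_j=\|(g,\omega_1,\dots,\omega_j)\|$. The first component of (15) gives

$$|\omega_j-\lambda^j(g_i+g_{i'})|\le\Gamma\rho_j/\lambda. \tag{16}$$

Since $\lambda\ge4\Gamma\ge4$, it follows that $\rho_j\le\rho_{j-1}+2\lambda^j\|g\|+\rho_j/4$. Induction gives

$$\rho_j\le4\lambda^j\|g\|. \tag{17}$$

In particular, $w\mapsto g$ is injective on $\mathcal K$.

Let $\beta_j$ be the coefficient of $\omega_j$ in the second row of $T-Q$ at time $\kappa+j$. It does not depend on $w$, and $|\beta_j|\le\Gamma$. By causality, the second component of (15) gives $|\lambda^jg_i-\beta_j\omega_j|\le\Gamma\rho_{j-1}$. Combining this with (16) and (17),

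$$|(1-\beta_j)g_i-\beta_jg_{i'}|\le\frac{4\Gamma+4\Gamma^2}{\lambda}\|g\|\le\frac{8\Gamma^2}{\lambda}\|g\|. \tag{18}$$

Choose a $p\times s$ matrix $U$ whose orthonormal columns lie in the image of $\mathcal K$ under $w\mapsto g$. Every set $S$ of $s$ vertices contains an edge, because independent sets have size at most $p-\tau$. The vector $(1-\beta_j,-\beta_j)$ has norm at least $1/\sqrt2$. By (18), the square submatrix $U_S$ therefore has a singular value at most $12\Gamma^2/\lambda$. Its other singular values are at most one. The Cauchy–Binet formula now gives the contradiction

$$1=\det(U^\top U)=\sum_{|S|=s}\det(U_S)^2\le2^p\,(12\Gamma^2/\lambda)^2<1.$$

Finally, if $\tau>(1+c_0)\kappa$, then $(1+c)N\le q+(1+c_0)\kappa<q+\tau$. Every controller within this count has $G>\Gamma$, and hence $J\ge G^2>\Gamma^2$. □

### A.7 Transfer between plants: proof of Theorem 6

A controller is a fixed linear rule from states to messages to actions. Its width is the same on either plant.

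**Lemma 9 (Transfer).** *Under (7), if $\epsilon G(\pi)<1$, then*

$$\widehat G(\pi)\le\frac{G(\pi)}{1-\epsilon G(\pi)},\qquad \sqrt{\widehat J(\pi)}\le\frac{\sqrt{J(\pi)}}{1-\epsilon G(\pi)}. \tag{19}$$

*If $\epsilon G(\pi)\le1/2$, then*

$$\Big|\sqrt{\widehat{\mathcal R}(\pi)}-\sqrt{\mathcal R(\pi)}\Big|\le5\epsilon\,G(\pi)\sqrt{J(\pi)}. \tag{20}$$

*The same statements hold with the two plants exchanged.*

*Proof.* Replace $[C_t\ D_t]$ by the square root $M_t\succeq I$ of its Gram matrix. This preserves all costs and makes $z_t=M_t(x_t,u_t)$ a coordinate system. Write the dynamics as $\mathcal Az=w$. Then $\Delta=\widehat{\mathcal A}-\mathcal A$ is supported on the first block subdiagonal, and $\|\Delta\|_{\rm op}\le\epsilon$.

Abbreviate $\Phi=\Phi_\pi$ and $G=G(\pi)$. The trajectory $\Phi w$ obeys the controller, and $\widehat{\mathcal A}\Phi=I+\Delta\Phi$. Therefore

$$\widehat\Phi=\Phi(I+\Delta\Phi)^{-1}.$$

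This proves (19). For $\epsilon G\le1/2$, it also gives $\|\widehat\Phi-\Phi\|_{\rm F}\le2\epsilon G\|\Phi\|_{\rm F}$.

Let $\Phi_*$ be the unconstrained optimal response, and let $\mathcal A_s$ be the principal block of $\mathcal A$ on times $\ge s$. Consider a unit coordinate impulse $w$ at time $s$. By (10), the corresponding column of $\Phi_*$ is the minimum-norm solution $z=\mathcal A_s^+w$. The corresponding column of $\Phi$ solves the same equation. Their difference is orthogonal to $z$, so

$$\mathcal R(\pi)=\|\Phi-\Phi_*\|_{\rm F}^2. \tag{21}$$

The principal block of $\Phi$ on times $\ge s$ is a right inverse of $\mathcal A_s$. Hence $\|\mathcal A_s^+\|_{\rm op}\le G$, and Weyl's inequality gives $\|\widehat{\mathcal A}_s^+\|_{\rm op}\le2G$. Put $\Delta_s=\widehat{\mathcal A}_s-\mathcal A_s$ and $\widehat z=\widehat{\mathcal A}_s^+w$. Since $z=\mathcal A_s^\top(\mathcal A_s^+)^\top z$,

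$$\widehat z-z=-\widehat{\mathcal A}_s^+\Delta_sz+(I-\widehat{\mathcal A}_s^+\widehat{\mathcal A}_s)\Delta_s^\top(\mathcal A_s^+)^\top z.$$

Its norm is at most $3\epsilon G\|z\|$. Summing over columns gives

$$\|\widehat\Phi_*-\Phi_*\|_{\rm F}\le3\epsilon G\|\Phi_*\|_{\rm F}\le3\epsilon G\|\Phi\|_{\rm F}.$$

Equation (21) for both plants and the triangle inequality prove (20). □

For Theorem 6(a), apply (20) with the plants exchanged and use $\widehat{\mathcal R}(\widehat\pi)\le\widehat{\mathcal S}_r$.

For (b), apply Lemma 9 to width-$r$ controllers whose true costs tend to $J_r^*$. Since $G\le\sqrt J$ and $\epsilon\sqrt{J_r^*}\le1/4$,

$$\sqrt{\widehat{\mathcal R}_r^*}\le\sqrt{\mathcal R_r^*}+5\epsilon J_r^*,\qquad \widehat J_r^*\le\tfrac{16}9J_r^*.$$

Theorem 2 gives $\widehat{\mathcal S}_r\le\widehat{\mathcal R}_r^*$ and $\widehat G(\widehat\pi)^2\le\widehat J(\widehat\pi)\le\widehat J_r^*$. Thus $\epsilon\widehat G(\widehat\pi)\le1/3$, and (8) applies. The total coefficient of $\epsilon J_r^*$ is $5+80/9<14$.

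For (c), equation (19) gives $\widehat G_r^*<\widehat\gamma:=\gamma/(1-\epsilon\gamma)$, so the construction returns a controller. By (19) with the plants exchanged, its true gain is at most $\widehat\gamma/(1-\epsilon\widehat\gamma)=\gamma/(1-2\epsilon\gamma)$. □

## B RELATED WORK AND SCOPE OF COMPARISON

**Task-aware compression and minimum-message control.** Cheng et al. (2021) solve the single-plan problem and note that repeating its solution under replanning need not be optimal. Anonymous (2026) supplies the rank-oracle viewpoint, the learned-actuation question and the fresh-task setting used here.

Aspeel et al. (2023) identify message count with the rank of a causal matrix; inequality (4) is a windowed form of the elementary direction of that result. Aspeel et al. (2024) introduce approximate causal factorization in operator norm, bound its rank below by a global singular-value count, and argue informally that it is hard. Theorem 5 proves hardness of that factorization problem with gaps in both rank and error. We do not treat the polytopic safety constraints of their 2023 paper.

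**Sensing and information constraints.** Tzoumas et al. (2018) select sensors from a finite list, with guarantees that depend on the plant. Ye et al. (2018) rule out a constant approximation factor for sensor selection in Kalman filtering. Our positive result relies on being free to design the measurements. Belabbas (2015) optimizes a fixed sensor at a prescribed signal-to-noise ratio. Tanaka et al. (2018) and Kostina & Hassibi (2019) constrain information rate, which differs from width: a few noiseless coordinates can carry unbounded information, and many noisy ones can carry little.

**Borrowed techniques.**

- The tiling resembles hierarchical matrix partitions (Hackbusch, 1999). Spreading a block's work over the preceding gap appears in zero-delay convolution (Gardner, 1995).
- Musco et al. (2021) use rectangle partitions to obtain bicriteria guarantees for masked low-rank approximation.
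- Inertia arguments are central to time-varying Hankel-norm approximation (Dewilde & van der Veen, 1998), where the constrained quantity is the realization's state dimension.
- The game Riccati identity is classical (Başar & Bernhard, 1995). The removal of encoder memory is a linear analogue of Witsenhausen (1979).
- Lemma 9 combines the robustness identity of system level synthesis (Anderson et al., 2019; Dean et al., 2020) with pseudoinverse perturbation (Wedin, 1973). Quadratic dependence on model error for uncompressed certainty equivalence is due to Mania et al. (2019).

The contribution here is that the window rank conditions (4), which every causal code satisfies, suffice to recover the oracle's full performance with logarithmic overhead, and that efficient algorithms cannot avoid overhead altogether unless P = NP.
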